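\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{assumption}{H\!\!}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\hV}{\hat{\mathbf{V}}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\hL}{\hat{\bm{\Lambda}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hm}{\mathbb{H}_{\max}}
\newcommand{\LH}{L_{\mathbb{H}}}
\newcommand{\dist}{\mathbb{D}_{\mathcal{H}}(\mathbf{S},\hat{\mathbf{S}})}

\title{A Midpoint Proof of the Stability of Low Pass Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low pass graph filter can be stable even when many edges of the graph are rewired. Nguyen, He and Wai proved this by bounding the change in the filter with three separate estimates: one for the high frequencies, one for the bottom eigenvalues and one for the bottom eigenvectors. We give a shorter proof, which consists of one two-term identity and a symmetry. It exhibits a matrix whose distance to each of the two filters is at most half of the bound. The resulting bound is also stronger, since the sum of the first two terms is replaced by their maximum. We further note that the low pass condition in the original preprint cannot be met as printed, and our proof covers its natural corrections as well. Exact examples show that the new bound can hold with equality.
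\end{abstract}

\section{Introduction}
Graph filters are the linear layers of graph convolutional networks, and they are often run on a graph other than the one they were designed for. It is therefore useful to know how far a filter moves when its graph shift operator (GSO) changes from $\bS$ to $\hS$. The bounds in \cite{gama,levie,kenlay} control this movement by the size of the perturbation, and they are most informative when $\hS$ is near $\bS$.

Nguyen, He and Wai \cite{nhw} gave a bound that does not involve $\|\bS-\hS\|_2$. Their Theorem~1 states that a low pass filter with ratio $\eta$ satisfies
\begin{equation}\label{eq:nhw}
\|\cH(\bS)-\cH(\hS)\|_2\le 2\Hm\,\eta+\LH\|\bL_k-\hL_k\|_2+2\Hm\|\bV_k-\hV_k\|_2 ,
\end{equation}
in the notation of Sections~\ref{sec:prelim} and~\ref{sec:main}. Their proof travels from one filter to the other in stages. It removes the high frequencies of both filters, then replaces the eigenvalues, and then replaces the eigenvectors on both sides of a product. That proof is already short, and we know of no shorter one in the literature. Still, it leaves a question: \emph{are the separate stages, and the separate error terms they produce, needed?}

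We show that they are not. The idea is to compare both filters with one operator placed midway between them. This operator analyzes a signal in the Fourier basis of one graph, applies the \emph{average} of the two sets of low frequency gains, and synthesizes the output in the basis of the other graph. This note contributes the following.
\begin{itemize}
\item We prove \eqref{eq:nhw} from a single identity, with no added hypothesis and with a maximum in place of the first sum; see Theorem~\ref{thm:main} and Corollary~\ref{cor:nhw}.
\item We observe that the ratio $\eta$, as defined in \cite{nhw}, is never below $1$. For that ratio \eqref{eq:nhw} has a one-line proof; see Remark~\ref{rem:printed}. Theorem~\ref{thm:main} makes no use of this, and it covers the intended regime $\eta\ll1$.
\end{itemize}
Section~\ref{sec:ex} tests the new bound on two examples that can be computed exactly.

\medskip\noindent\textbf{Related Works}.
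The inequality \eqref{eq:nhw}, its hypotheses and the frequency domain approach to it are due to \cite{nhw}. Our comments on that paper refer to the preprint of October 2021, which we have not compared with the proceedings version. The low pass ratio goes back to \cite{wai}; see also \cite{ramakrishna}. Ruiz, Chamon and Ribeiro \cite{ruiz} also estimate two spectral bands separately and add the errors, in their study of transferability. The operator we use is diagonal with respect to a pair of truncated Laplacian eigenbases, so it is a special case of a functional map in the sense of \cite{ovsjanikov}. Adding and subtracting a mixed term is, of course, standard. What this note supplies is the choice of that term. No result of these papers is used in the proofs.

\medskip\noindent\textbf{Notations}.
The symbol $\|\cdot\|_2$ is the operator norm induced by the Euclidean norm, and $\mathbf{1}$ is an all-ones vector. A hat marks a quantity that belongs to the perturbed graph.

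\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Graphs and Graph Frequencies}.
Let $\bS$ and $\hS$ be the Laplacians, normalized or not, of two undirected graphs on the same $n$ nodes. Fix any eigendecomposition $\bS=\bV\bL\bV^\top$ with $\bV$ orthogonal, $\bL={\rm Diag}(\lambda_1,\dots,\lambda_n)$ and $0=\lambda_1\le\dots\le\lambda_n$, and do the same for $\hS$. For $1\le k\le n-1$, let $\bV_k$ consist of the first $k$ columns of $\bV$, and let $\bL_k={\rm Diag}(\lambda_1,\dots,\lambda_k)$.

\medskip\noindent\textbf{Low Pass Graph Filters}.
A frequency response $h:[0,\infty)\to\mathbb{R}$ defines the symmetric matrix $\cH(\bS)=\bV h(\bL)\bV^\top$, where $h$ acts on the diagonal entries. This includes polynomial filters of finite or infinite order. We state the low pass ratio in a form that includes several conventions.

\begin{Def}\label{def:ratio}
Given a passband $P\subseteq[0,\infty)$ with $0\in P$ and a stopband $Q\subseteq[0,\infty)$, the low pass ratio of $\cH(\cdot)$ is
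\begin{equation}\label{eq:ratio}
\eta=\frac{\sup_{\lambda\in Q}|h(\lambda)|}{\inf_{\lambda\in P}|h(\lambda)|},
\end{equation}
provided that the numerator is finite and the denominator is positive.
\end{Def}

\noindent Three choices of bands are relevant.
\begin{enumerate}
\item[(a)] $P=[0,\bar\lambda]$ and $Q=[\bar\lambda,\infty)$. This is \cite[Definition 1]{nhw}, which also asks for $\eta<1$.
\item[(b)] $P=[0,\bar\lambda]$ and $Q=[\bar\lambda',\infty)$ with $\bar\lambda'>\bar\lambda$. This leaves a transition band.
\item[(c)] $P=\{\lambda_i,\hat\lambda_i:i\le k\}$ and $Q=\{\lambda_i,\hat\lambda_i:i>k\}$. This is the ratio of \cite{wai,ramakrishna}, taken over both graphs.
\end{enumerate}

\noindent\textbf{Stability of Graph Filters}.
As in \cite{nhw}, the quantity to be bounded is the \emph{graph filter distance}
\[
\dist=\|\cH(\bS)-\cH(\hS)\|_2 .
\]

\section{Main results}\label{sec:main}
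Fix a cutoff $\bar\lambda\ge0$. We keep the two assumptions that \cite{nhw} places on the response below the cutoff.

\begin{assumption}\label{h1}
$|h(\lambda)|\le\Hm$ for all $\lambda\in[0,\bar\lambda]$.
\end{assumption}
\begin{assumption}\label{h2}
$|h(\lambda)-h(\lambda')|\le\LH|\lambda-\lambda'|$ for all $\lambda,\lambda'\in[0,\bar\lambda]$.
\end{assumption}

\noindent In the theorem, $\eta$ is any number that bounds the high frequency gains relative to $\Hm$. Corollary~\ref{cor:nhw} checks that the low pass ratio is such a number.

\begin{Theorem}\label{thm:main}
Assume H\ref{h1}, H\ref{h2} and $\lambda_k,\hat\lambda_k\le\bar\lambda$. If $|h(\lambda_i)|,|h(\hat\lambda_i)|\le\eta\,\Hm$ for all $i>k$, then
\begin{equation}\label{eq:main}
\dist\le\max\big\{2\Hm\,\eta,\ \LH\|\bL_k-\hL_k\|_2\big\}+2\Hm\|\bV_k-\hV_k\|_2 .
\end{equation}
\end{Theorem}

\begin{proof}
Put $\bM=\frac12\big(h(\bL_k)+h(\hL_k)\big)$ and $\bC=\bV_k\bM\hV_k^\top$. Then
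\begin{equation}\label{eq:id}
\cH(\bS)-\bC=\bV\,{\rm Diag}(d_1,\dots,d_n)\bV^\top+\bV_k\bM(\bV_k-\hV_k)^\top,
\end{equation}
where $d_i=\frac12\big(h(\lambda_i)-h(\hat\lambda_i)\big)$ for $i\le k$ and $d_i=h(\lambda_i)$ for $i>k$. By hypothesis, $|d_i|\le\max\{\Hm\eta,\frac12\LH\|\bL_k-\hL_k\|_2\}$ and $\|\bM\|_2\le\Hm$. As $\|\bV\|_2=\|\bV_k\|_2=1$, the norm $\|\cH(\bS)-\bC\|_2$ is at most half of the right side of \eqref{eq:main}. Exchanging the two graphs transposes $\bC$, so the same holds for $\|\cH(\hS)-\bC^\top\|_2=\|\cH(\hS)-\bC\|_2$. Adding the two halves gives \eqref{eq:main}.
\end{proof}

\noindent To check \eqref{eq:id}, note that its first term is $\cH(\bS)-\bV_k\bM\bV_k^\top$ and its second is $\bV_k\bM\bV_k^\top-\bC$.

Two features account for the saving over \cite{nhw}. First, the high frequency error and the eigenvalue error are different entries of \emph{one diagonal matrix}. They need neither a triangle inequality nor separate matrix estimates, and only the larger of them is paid for. Second, $\bC$ already has $\bV_k$ on one side, so the eigenvector error is linear in $\bV_k-\hV_k$ and its norm can be read off. Averaging the gains makes the construction symmetric in the two graphs, and so the second half needs no further computation.

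With the bands (a), the next statement contains \cite[Theorem 1]{nhw}. Indeed, the hypotheses $\lambda_k\le\bar\lambda\le\lambda_{k+1}$ and $\hat\lambda_k\le\bar\lambda\le\hat\lambda_{k+1}$ of that theorem are exactly the conditions on the frequencies below.

\begin{Corollary}\label{cor:nhw}
Let $\eta$ be the ratio \eqref{eq:ratio} for any bands $P,Q$. Assume H\ref{h1}, H\ref{h2}, $\lambda_k,\hat\lambda_k\le\bar\lambda$, and $\lambda_i,\hat\lambda_i\in Q$ for all $i>k$. Then \eqref{eq:main} holds, and hence so does \eqref{eq:nhw}.
\end{Corollary}
\begin{proof}
On $Q$ we have $|h|\le\eta\inf_P|h|\le\eta\,|h(0)|\le\eta\,\Hm$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{Remark}\label{rem:printed}
The bands (a) share the point $\bar\lambda$, which forces $\eta\ge|h(\bar\lambda)|/|h(\bar\lambda)|=1$. Thus no filter meets the condition $\eta<1$ as printed in \cite{nhw}. If that condition is simply dropped, then $\eta\ge1$ and H\ref{h1} give $|h|\le\eta\,\Hm$ on all of $[0,\infty)$, and \eqref{eq:nhw} follows from
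\[
\dist\le\|\cH(\bS)\|_2+\|\cH(\hS)\|_2\le2\Hm\,\eta .
\]
The defect lies in the definition, and the argument of \cite{nhw} remains valid for the bands (b) and (c). There the ratio can be small: for $h(\lambda)=e^{-\sigma\lambda}$ with $\sigma>0$, the bands (b) give $\eta=e^{-\sigma(\bar\lambda'-\bar\lambda)}$. These cases carry the real content of \eqref{eq:nhw}, and Corollary~\ref{cor:nhw} includes both.
\end{Remark}

\section{Numerical examples}\label{sec:ex}
The two examples below are computed exactly, with the unnormalized Laplacian as GSO. They play no part in the proof.

\medskip\noindent\textbf{Rewiring Two Communities}.
Let $p$ be even and let $1\le r<\hat r<p/2$ be integers. Take two cliques on $p$ nodes each, and join them by an $r$-regular bipartite graph with biadjacency matrix $\mathbf{B}$. The Laplacian is
\[
\bS=\begin{pmatrix}(p+r)\mathbf{I}-\mathbf{1}\mathbf{1}^\top&-\mathbf{B}\\-\mathbf{B}^\top&(p+r)\mathbf{I}-\mathbf{1}\mathbf{1}^\top\end{pmatrix}.
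\]
The vectors $(\mathbf{1},\mathbf{1})$ and $(\mathbf{1},-\mathbf{1})$ are eigenvectors with eigenvalues $0$ and $2r$. On their orthogonal complement the terms $\mathbf{1}\mathbf{1}^\top$ vanish, and $\|\mathbf{B}\|_2=r$, so all other eigenvalues lie in $[p,p+2r]$. Define $\hS$ in the same way with degree $\hat r$. For $k=2$ we may take $\bV_2=\hV_2$, and $\|\bL_2-\hL_2\|_2=2(\hat r-r)$.

Let the signal $\mathbf{x}$ equal $+1$ on half of each clique and $-1$ on the other half. Choose the bipartite edges to join nodes of equal sign in the first graph and nodes of opposite sign in the second. Then no edge between the communities survives the perturbation, and $\bS\mathbf{x}=p\mathbf{x}$, $\hS\mathbf{x}=(p+2\hat r)\mathbf{x}$.

Now take $h(\lambda)=1-\lambda/c$ with $c=p+\hat r$. Theorem~\ref{thm:main} applies with $\bar\lambda=p$, $\Hm=1$, $\LH=1/c$ and $\eta=\hat r/c$, and it gives $\dist\le2\hat r/c$. Since $(\cH(\bS)-\cH(\hS))\mathbf{x}=(2\hat r/c)\mathbf{x}$, \emph{equality holds in \eqref{eq:main}}. With the same constants, the right side of \eqref{eq:nhw} is larger by the factor $2-r/\hat r$. For instance, $p=990$, $r=1$, $\hat r=10$ deletes $990$ edges and adds $9900$. The distance and the bound \eqref{eq:main} both equal $0.02$, whereas the sum in \eqref{eq:nhw} equals $0.038$.

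\medskip\noindent\textbf{Rotating the Passband}.
Let $\mathbf{v}_1=\mathbf{1}/2,\mathbf{v}_2,\mathbf{v}_3,\mathbf{v}_4$ be an orthonormal basis of $\mathbb{R}^4$, and let $\bS$ have these eigenvectors with eigenvalues $0,20,21,21.5$. Then $\bS\mathbf{1}=\mathbf{0}$, and $\bS$ is within distance $1$ of $21(\mathbf{I}-\mathbf{1}\mathbf{1}^\top/4)$. Its off-diagonal entries are therefore negative, so it is the Laplacian of a weighted complete graph. Obtain $\hS$ by rotating $\mathbf{v}_2,\mathbf{v}_3$ in their plane through an angle $\theta\in(0,\pi/2)$.

For $h(\lambda)=\cos(\pi\lambda)$ the gains are $1,1,-1,0$. With $k=3$, $\bar\lambda=21$, $\Hm=1$, $\LH=\pi$ and $\eta=0$, the maximum in \eqref{eq:main} vanishes, while
\[
\dist=2\sin\theta,\qquad\|\bV_3-\hV_3\|_2=2\sin(\theta/2).
\]
The quotient tends to $2$ as $\theta\to0$. Hence, when weighted graphs are allowed, the coefficient $2$ of the eigenvector term in Theorem~\ref{thm:main} cannot be lowered.

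\medskip\noindent\textbf{Conclusions}.
The stability theorem of \cite{nhw} follows from one identity, once both filters are compared with an operator midway between them. The same identity shows that the high frequency error and the eigenvalue error do not accumulate. The bound \eqref{eq:main} can replace \eqref{eq:nhw} in any application. We have not revisited the estimates for stochastic block models in \cite{nhw}, which are separate from its main theorem.

\end{document}
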